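# COLLAPSING THE HIERARCHY OF COPOSITIVITY: SINGLE-CONSTRAINT COMPLETELY POSITIVE REFORMULATIONS OF POLYNOMIAL ORDER FOR INTEGER DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arima, Kim and Kojima proved that a quadratic optimization problem with one inhomogeneous and $p$ homogeneous quadratic equalities has an exact completely positive relaxation if its constraints form a hierarchy of copositivity and satisfy conditions at infinity. Their relaxation keeps all $p+1$ equalities. We consider feasible problems in $n$ nonnegative variables whose constraint matrices are integral with norm at most $h$, and whose inhomogeneous constraint is given by a copositive matrix. We show that the hierarchy then collapses entirely. The closed convex hull of the feasible rank-one matrices is a linear image of the feasible region of a completely positive program of order $O(n^4\log h)$ with a single equality constraint. The order is independent of $p$, no condition at infinity is needed, and the program is strictly feasible. Two variants can be computed in polynomial time: one has two constraints and is exact for every objective, and the other has one constraint and is exact for a given integral objective. We also replace the hierarchy by a weaker condition, a bound on the heights of certain rational subspaces. This condition is necessary and sufficient for the problem to be brought into the model of Arima, Kim and Kojima, with integral data, by adding nonnegative variables.

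**Key words.** Completely positive programming, quadratically constrained quadratic optimization, hierarchy of copositivity, exact penalty, height of a subspace.

**AMS subject classifications.** 90C20, 90C25, 90C26

## 1. Introduction.

Many nonconvex quadratic optimization problems (QOPs) can be written as linear optimization problems over the completely positive cone (CPPs). The earliest examples, the standard QOP over the simplex [5] and the maximum stable set problem [16], lead to CPPs with just one equality constraint. Burer [8] treated linearly constrained QOPs in continuous and binary variables, using many more equalities.

Arima, Kim and Kojima [1] unified these results. Their QOP has one inhomogeneous equality and $p$ homogeneous equalities. Each homogeneous form is assumed to be nonnegative on the solution set of the preceding constraints, a property they call a hierarchy of copositivity. Under further conditions at infinity, they proved that the CPP relaxation, which has $p+1$ equalities, describes the closed convex hull of the feasible rank-one matrices. They also observed that two equalities are enough for Burer's class.

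For related work, Peña, Vera and Zuluaga [17] obtained a similar theorem for polynomial optimization. Kim, Kojima and Toh [15] interpreted the hierarchy as the description of a face of the completely positive cone, and characterized when the optimal values agree; see also [3]. General QOPs were reformulated in [4, 9], but over generalized completely positive cones. When all the homogeneous forms are copositive, they can be added together and moved to the objective with a multiplier [2, 14]. This gives a CPP with one constraint, but in general it is exact only in the limit as the multiplier grows. The levels of a general hierarchy cannot even be merged into one in the original variables. Indeed, every face is described by a hierarchy [15, 20], while some faces of the completely positive cone are not exposed [21].

The purpose of this paper is to remove all the levels, exactly, at the cost of polynomially many new variables. We consider feasible QOPs in $n$ nonnegative variables, with integral constraint matrices of norm at most $h$ and a copositive inhomogeneous constraint. For these problems we improve the main theorem of [1] in three respects.

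- **One constraint suffices.** Under the hierarchy of copositivity, the closed convex hull is a linear image of the feasible region of a CPP of order $O(n^4\log h)$ with a single equality, whatever $p$ is. This CPP is strictly feasible, and its dual is attained whenever the optimal value is finite (Theorem 3.4). Variants computable in polynomial time are given in Theorem 3.6.
- **The hypotheses are weaker.** The hierarchy and the conditions at infinity are replaced by one condition, (H), which involves no signs. It asks that each feasible point lie in a rational subspace of height at most $\Delta$ on which the homogeneous forms vanish. The order is then $O(n^3\log\Delta+\log h)$.
- **The new hypothesis is necessary for the method of [1].** Condition (H) holds for some $\Delta$ if and only if the QOP can be brought into the model of [1], with integral data, by adding nonnegative variables. The least $\Delta$ determines the size of such a model up to a polynomial (Theorem 3.7).

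The theorem of [1] also covers real data and arbitrary closed cones. For real data we obtain only an exponential order (Remark 3.8), and we do not treat cones other than the orthant.

The proof has two main steps. The first shows that a hierarchy of any length creates only subspaces of polynomial bit size. Heights of subspaces are due to Schmidt [18], and the conclusion is in the spirit of Vavasis's theorem [19] that quadratic programming is in NP. The second step constructs a matrix-valued quadratic map whose distance from the desired cone is of second order in the constraint violation, so that a finite penalty is exact. Here we use the aggregation of integer equations [7] and Glover's linearization [13]. Cancelling first-order errors by means of extra variables resembles the exact augmented Lagrangians of Di Pillo and Grippo [12].

Section 2 fixes the notation and recalls the theorem of [1]. Section 3 states the lemmas and derives the main results from them. The remaining proofs are in Section 4. Section 5 contains examples, and Section 6 concludes.

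## 2. Preliminaries.

### 2.1. Notation and symbols.

Let $\mathbb S^n$ be the space of symmetric $n\times n$ matrices, with the trace inner product $\bullet$. Vectors carry the Euclidean norm and matrices the Frobenius norm. A star on a linear map denotes its adjoint. For a closed cone $\Gamma\subset\mathbb R^n$, not necessarily convex, we write
$$
\mathbb C_\Gamma=\{A\in\mathbb S^n: A\bullet xx^T\ge0\ \ (x\in\Gamma)\},\qquad
\mathbb C^*_\Gamma=\operatorname{conv}\{xx^T:x\in\Gamma\}.
$$
The cone $\mathbb C^*_\Gamma$ is closed, since it is generated by a compact convex set of matrices of trace one. For $\Gamma=\mathbb R^n_+$ we write $\mathbb C_n$ and $\mathbb C^*_n$. These are the copositive and completely positive cones of order $n$.

A subspace $V\subset\mathbb R^n$ is *rational* if it is spanned by integral vectors. Its *height* [18] is
$$
\operatorname{ht}(V)=\sqrt{\det B^TB},
$$
where the columns of $B$ form a basis of the lattice $V\cap\mathbb Z^n$. We put $\operatorname{ht}(\{0\})=1$. The square of a height is a positive integer.

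### 2.2. The standard form QOP and the hierarchy of copositivity.

Let $\rho>0$ and $Q,H_0,\dots,H_p\in\mathbb S^n$. The QOP of [1] in nonnegative variables is
$$
\zeta(Q)=\inf\{Q\bullet xx^T:x\in F\},\tag{2.1}
$$
where
$$
F=\{x\in\mathbb R^n_+:H_0\bullet xx^T=\rho,\ \ H_k\bullet xx^T=0\ (k=1,\dots,p)\}.
$$
Its CPP relaxation minimizes $Q\bullet X$ over
$$
\widehat G_p=\{X\in\mathbb C^*_n:H_0\bullet X=\rho,\ \ H_k\bullet X=0\ (k=1,\dots,p)\}.\tag{2.2}
$$
For $\ell=0,\dots,p$, let
$$
\widetilde G_\ell=\{xx^T:x\in\mathbb R^n_+,\ H_0\bullet xx^T=\rho,\ H_k\bullet xx^T=0\ (k=1,\dots,\ell)\},
$$
and define $\widetilde L_\ell$ in the same way with $0$ in place of $\rho$. The conditions of [1] are as follows.

**(A)'** $H_0$ is nonzero and copositive.

**(B̃)** $H_\ell\bullet X\ge0$ for all $X\in\widetilde G_{\ell-1}$ and $\ell=1,\dots,p$.

**(C̃)** $H_\ell\bullet X\ge0$ for all $X\in\widetilde L_{\ell-1}$ and $\ell=1,\dots,p$.

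**(D)** Every nonzero element of $\widetilde L_p$ is the limit of a sequence $\mu^\nu X^\nu$ with $X^\nu\in\widetilde G_p$ and $0\le\mu^\nu\to0$.

Condition (B̃) is the hierarchy of copositivity, and (C̃) and (D) are the conditions at infinity.

**Theorem 2.1** ([1, Theorem 3.5], for the orthant). *Under* (A)', (B̃), (C̃) *and* (D), $\operatorname{cl\,conv}\widetilde G_p=\widehat G_p$.

From now on we assume that $F\neq\emptyset$ and that $H_0,\dots,H_p$ are integral. Rational matrices can be scaled to this form. We fix an integer $h\ge2$ with $\|H_k\|\le h$ for $k=0,\dots,p$. The matrix $Q$ is real unless stated otherwise.

## 3. Main results.

### 3.1. A condition on heights.

Call a subspace $V\subset\mathbb R^n$ *admissible* if it is rational and $H_k\bullet xx^T=0$ for all $x\in V$ and $k=1,\dots,p$. Define
$$
\Delta_*=\sup_{x\in F}\ \min\{\operatorname{ht}(V):V\text{ is admissible and }x\in V\},
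$$
where the minimum over the empty set is $\infty$. Our replacement for (B̃), (C̃) and (D) is the following.

**(H)** $\Delta_*\le\Delta$ for a given integer $\Delta\ge2$.

The word "polynomial" will mean polynomial in $n$, $p$, $\log h$ and $\log\Delta$. Constants in $O(\cdot)$ are absolute.

Each level of a hierarchy depends quadratically on the subspace left by the previous levels. One might therefore expect the bit size to double at each level. The next lemma shows that it does not.

**Lemma 3.1.** *Assume* (B̃). *Every $x\in F$ lies in an admissible subspace of height at most $h^{n/2}$ whose vectors vanish outside the support of $x$. In particular,* (H) *holds with $\Delta=\lceil h^{n/2}\rceil$.*

*Proof.* See Section 4.1.

### 3.2. A reformulation with a single constraint.

Let $m=n+1$ and $b=\lfloor\log_2(2\Delta)\rfloor+1$. Let $\mathcal Y$ be the finite set of $n\times m$ matrices $Y=(y_1,\dots,y_m)$ with entries in $\{0,1,\dots,2^b-1\}$ such that
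$$
Y^TH_kY=O\quad(k=1,\dots,p),\qquad y_m^TH_0y_m\ge1.\tag{3.1}
$$
Define the closed cone
$$
\Gamma=\{Y\lambda:Y\in\mathcal Y,\ \lambda\in\mathbb R^m_+\}.
$$

**Lemma 3.2.** *Assume* (A)' *and* (H).

(i) *$F=\{x\in\Gamma:H_0\bullet xx^T=\rho\}$, and the positive multiples of points of $F$ are dense in $\Gamma$. Hence $Q-\gamma H_0\in\mathbb C_\Gamma$ if and only if $\rho\gamma\le\zeta(Q)$.*

(ii) $\operatorname{cl\,conv}\widetilde G_p=\{X\in\mathbb C^*_\Gamma:H_0\bullet X=\rho\}$.

*Proof.* See Section 4.2.

The set $\mathcal Y$ may be exponentially large. The next lemma represents it implicitly. For $w\in\mathbb R^N$, we write $x$ for the vector of its first $n$ coordinates. For $W\in\mathbb S^N$, we write $W_x$ for its leading $n\times n$ block.

**Lemma 3.3.** *Assume* (A)' *and* (H). *From $H_0,\dots,H_p$, $h$ and $\Delta$, one can compute in polynomial time an order $N=O(n^3\log\Delta+\log h)$, an integral matrix $P\in\mathbb S^N$, a rational linear map $\Phi:\mathbb S^N\to\mathbb S^n$ and an integer $\kappa>0$ with the following properties. The matrix $P$ is the sum of a positive semidefinite matrix and a nonnegative matrix. With $Z=\{w\in\mathbb R^N_+:P\bullet ww^T=0\}$, we have:*

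(i) *For every $w\in\mathbb R^N_+$ there is $y\in\Gamma$ such that*
$$
\|\Phi(ww^T)-yy^T\|\le\kappa\,P\bullet ww^T.\tag{3.2}
$$

(ii) *The map $w\mapsto x$ sends $Z$ onto $\Gamma$, and $\Phi(ww^T)=xx^T$ for all $w\in Z$.*

(iii) *The points with $H_0\bullet xx^T>0$ are dense in $Z$.*

*Proof.* See Section 4.3.

The essential point is that the right side of (3.2) is linear in the penalty $P\bullet ww^T$. The obvious choice $\Phi(ww^T)=xx^T$ gives only a square root.

**Theorem 3.4.** *Let QOP* (2.1) *be feasible, with integral constraint matrices, and assume* (A)' *and* (H). *There are $N=O(n^3\log\Delta+\log h)$ and a rational linear map $\Psi:\mathbb S^N\to\mathbb S^n$ of polynomial encoding length such that $\Psi(\mathbb C^*_N)=\mathbb C^*_\Gamma$. Consequently,*
$$
\operatorname{cl\,conv}\widetilde G_p=\{\Psi(W):W\in\mathbb C^*_N,\ \ \Psi^*(H_0)\bullet W=\rho\},\tag{3.3}
$$
*and for every $Q\in\mathbb S^n$,*
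$$
\zeta(Q)=\inf\{\Psi^*(Q)\bullet W:W\in\mathbb C^*_N,\ \ \Psi^*(H_0)\bullet W=\rho\}.\tag{3.4}
$$
*CPP* (3.4) *has a feasible point in the interior of $\mathbb C^*_N$. If $\zeta(Q)$ is finite, the dual problem*
$$
\max\{\rho\gamma:\Psi^*(Q)-\gamma\Psi^*(H_0)\in\mathbb C_N\}
$$
*attains the value $\zeta(Q)$.*

*In particular, these conclusions hold with $N=O(n^4\log h)$ under* (A)' *and* (B̃) *alone.*

*Proof.* Take $N$, $P$, $\Phi$ and $\kappa$ from Lemma 3.3, and let $L$ be the linear span of $\mathbb C^*_\Gamma$. The matrices $\lambda\lambda^T$ with $\lambda\in\{0,1\}^m$ span $\mathbb S^m$. Hence $L$ has a basis $X_1,\dots,X_d$ consisting of matrices $(Y\lambda)(Y\lambda)^T$ with $Y\in\mathcal Y$ and $\lambda\in\{0,1\}^m$. These matrices are integral, lie in $\mathbb C^*_\Gamma$, and have polynomial encoding length.

Let $X_1',\dots,X_d'\in L$ be the dual basis, and let $\omega=\lceil\max_i\|X_i'\|\rceil$. The dual basis is obtained by inverting the Gram matrix of the $X_i$, so it too has polynomial encoding length. Define
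$$
\Psi(W)=\sum_{i=1}^d\bigl(X_i'\bullet\Phi(W)+\kappa\omega\,P\bullet W\bigr)X_i .
$$

Let $w\in\mathbb R^N_+$. By (3.2), $\Phi(ww^T)=yy^T+E$ with $y\in\Gamma$ and $\|E\|\le\kappa P\bullet ww^T$. Since $yy^T\in L$,
$$
\Psi(ww^T)=yy^T+\sum_{i=1}^d\bigl(X_i'\bullet E+\kappa\omega\,P\bullet ww^T\bigr)X_i .
$$
Every coefficient in this sum is nonnegative, so $\Psi(ww^T)\in\mathbb C^*_\Gamma$. Conversely, for each $x\in\Gamma$, Lemma 3.3(ii) gives $w\in Z$ with $\Psi(ww^T)=xx^T$. Thus $\Psi(\mathbb C^*_N)=\mathbb C^*_\Gamma$. Now (3.3) follows from Lemma 3.2(ii), and (3.4) follows from (3.3).

For $S\in\mathbb S^n$, the identity just proved shows that $\Psi^*(S)\in\mathbb C_N$ if and only if $S\in\mathbb C_\Gamma$. Together with Lemma 3.2(i), this proves the assertion on the dual. It also shows that $\Psi^*(H_0)$ is copositive. This matrix is nonzero by (3.3), so it is positive on the interior of $\mathbb C^*_N$. Any interior point can therefore be scaled to be feasible. The last assertion follows from Lemma 3.1. ∎

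The map $\Psi$ cannot be computed in polynomial time unless P = NP. To see this, consider binary variables $\xi_0,\dots,\xi_r$ subject to $\sum_{i=1}^r c_i\xi_i=c_0\xi_0$. This system is feasible, and it has a formulation satisfying (A)' and (B̃) by [1, Section 5.2]. The diagonal entry belonging to $\xi_0$ vanishes on the range of $\Psi$ exactly when the subset sum problem $\sum_{i=1}^r c_i\xi_i=c_0$ has no solution. The next subsection avoids this difficulty.

### 3.3. Reformulations computable in polynomial time.

For an integral $Q$, choose an integer $h'\ge\max\{h,\|Q\|\}$, and let
$$
\tau=1+m!\,(2n4^bh')^m .
$$

**Lemma 3.5.** *Assume* (A)' *and* (H). *If $Q$ is integral and $\zeta(Q)$ is finite, then $|\zeta(Q)|\le\rho\tau$.*

*Proof.* See Section 4.4.

**Theorem 3.6.** *Under the assumptions of Theorem 3.4, let $N$, $P$, $\Phi$ and $\kappa$ be as in Lemma 3.3.*

(i) *We have*
$$
\operatorname{cl\,conv}\widetilde G_p=\{W_x:W\in\mathbb C^*_N,\ \ H_0\bullet W_x=\rho,\ \ P\bullet W=0\}.
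$$

(ii) *Let $Q$ be integral, and put*
$$
Q'=\Phi^*(Q)+2\kappa h'(1+\tau)P,\qquad H'=\Phi^*(H_0)+\kappa hP .
$$
*These matrices are computable in time polynomial in $n$, $p$, $\log h'$ and $\log\Delta$. The matrix $H'$ is copositive, and*
$$
\zeta(Q)=\inf\{Q'\bullet W:W\in\mathbb C^*_N,\ \ H'\bullet W=\rho\}.\tag{3.5}
$$
*If $W$ is optimal for* (3.5), *then $W_x$ minimizes $Q\bullet X$ over $\operatorname{cl\,conv}\widetilde G_p$.*

*Proof.* (i) Since $P$ is copositive, a matrix $W\in\mathbb C^*_N$ satisfies $P\bullet W=0$ if and only if it is a sum of matrices $ww^T$ with $w\in Z$. The assertion follows from Lemmas 3.3(ii) and 3.2(ii).

(ii) Let $w\in\mathbb R^N_+$, put $\varepsilon=P\bullet ww^T$, and take $y$ as in (3.2). Then
$$
H'\bullet ww^T\ge H_0\bullet yy^T-\kappa h\varepsilon+\kappa h\varepsilon\ge0,
$$
so $H'$ is copositive.

Every $x\in F$ extends to some $w\in Z$, and this $w$ satisfies $H'\bullet ww^T=\rho$ and $Q'\bullet ww^T=Q\bullet xx^T$. Hence the infimum in (3.5) is at most $\zeta(Q)$. This proves (3.5) if $\zeta(Q)=-\infty$.

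Otherwise let $\gamma=\zeta(Q)/\rho$. Then $|\gamma|\le\tau$ by Lemma 3.5, and $Q-\gamma H_0\in\mathbb C_\Gamma$ by Lemma 3.2(i). With $w$, $\varepsilon$ and $y$ as above,
$$
(Q'-\gamma H')\bullet ww^T\ \ge\ -\kappa(h'+\tau h)\varepsilon+2\kappa h'(1+\tau)\varepsilon-\tau\kappa h\varepsilon\ \ge\ \kappa h'\varepsilon .
$$
Every feasible $W$ of (3.5) therefore satisfies $Q'\bullet W\ge\zeta(Q)+\kappa h'\,P\bullet W$. This proves (3.5). It also shows that an optimal $W$ has $P\bullet W=0$. In that case $\Phi(W)=W_x$, and the last assertion follows from (i). ∎

### 3.4. Necessity of Condition (H).

By an *extension* of QOP (2.1), we mean a QOP of the same form in $n'\ge n$ nonnegative variables, with integral constraint matrices, whose feasible set is mapped onto $F$ by taking the first $n$ coordinates. It may have any number of constraints.

**Theorem 3.7.** *Let QOP* (2.1) *be feasible, with integral constraint matrices, and assume* (A)'.

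(i) *Suppose that an extension in $n'$ variables satisfies* (B̃), *and that its constraint matrices have norm at most $h_1$, where $h_1\ge2$ is an integer. Then $n'\log h_1\ge2\log\Delta_*$.*

(ii) *If* (H) *holds, there is an extension of polynomial encoding length that has one homogeneous constraint and satisfies* (A)', (B̃), (C̃) *and* (D).

*Thus Theorem 2.1 applies to some extension if and only if $\Delta_*<\infty$.*

*Proof.* See Section 4.5.

**Remark 3.8.** For real data satisfying (A)' and (B̃), a single constraint is easy to obtain if exponential order is allowed. The subspace $V$ constructed in Section 4.1 depends only on the support of $x$. Hence the closure of the cone generated by $F$ is a union of at most $2^n$ cones $V\cap\mathbb R^n_+$. Each is generated by the columns of a matrix $Y_i$ with at most $2^n$ columns. The map $\Psi(W)=\sum_iY_iW_{ii}Y_i^T$, where the $W_{ii}$ are diagonal blocks of $W$, then gives (3.3) with $N\le4^n$. This is the familiar passage to the vertex representation of a polytope; see [6], and see [11] for zero sets of copositive matrices. The content of Theorem 3.4 is that the order can be polynomial.

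## 4. Proofs.

### 4.1. Proof of Lemma 3.1.

Let $V$ be a rational subspace and $H\ne O$ an integral symmetric matrix. Put
$$
V'=\{x\in V:x^THd=0\text{ for all }d\in V\},\qquad r=\dim V-\dim V'.
$$
Then $V'$ is rational, and we claim that
$$
\operatorname{ht}(V')\le\|H\|^{r/2}\operatorname{ht}(V).\tag{4.1}
$$

We may assume that $r\ge1$. The lattice $V'\cap\mathbb Z^n$ is the intersection of $V\cap\mathbb Z^n$ with a subspace. Hence a basis of the former extends to a basis of the latter by $r$ vectors, which we take as the columns of a matrix $B$. Let $C$ be obtained by projecting these columns orthogonally onto $(V')^\perp$. Then
$$
\operatorname{ht}(V)^2=\operatorname{ht}(V')^2\det(C^TC).
$$

The columns of $B-C$ lie in $V'$, so $C^THC=B^THB$. This matrix is integral. It is nonsingular because the columns of $B$ span a complement of $V'$ in $V$. Write $C=U(C^TC)^{1/2}$, where $U$ has orthonormal columns. Then
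$$
1\le|\det(C^THC)|=|\det(U^THU)|\det(C^TC)\le\|H\|^r\det(C^TC),
$$
which proves (4.1).

Now let $x\in F$. Let $V_0$ be the coordinate subspace given by the support of $x$, so that $\operatorname{ht}(V_0)=1$. For $\ell=1,\dots,p$, define
$$
V_\ell=\{y\in V_{\ell-1}:y^TH_\ell d=0\text{ for all }d\in V_{\ell-1}\}.
$$
The forms $H_1,\dots,H_\ell$ vanish on $V_\ell$. We show by induction that $x\in V_\ell$.

Suppose that $x\in V_{\ell-1}$. Every $y\in V_{\ell-1}$ close to $x$ is nonnegative and has $H_0\bullet yy^T>0$. A positive multiple of $yy^T$ thus lies in $\widetilde G_{\ell-1}$, and (B̃) gives
$$
H_\ell\bullet yy^T\ge0=H_\ell\bullet xx^T .
$$
So $x$ is a local minimizer of this form on the subspace $V_{\ell-1}$. Its derivative along $V_{\ell-1}$ vanishes at $x$, which means that $x\in V_\ell$.

Hence $V_p$ is admissible and contains $x$. The dimension drops by at most $n$ in total, so (4.1) gives $\operatorname{ht}(V_p)\le h^{n/2}$. ∎

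### 4.2. Proof of Lemma 3.2.

*Proof of (i).* Let $x\in F$, and let $V\ni x$ be admissible with $\operatorname{ht}(V)\le\Delta$. Let the $n\times d$ matrix $B$ contain a basis of $V\cap\mathbb Z^n$. By the Cauchy–Binet formula, every $d\times d$ minor of $B$ has absolute value at most $\Delta$.

An extreme ray of the pointed cone $V\cap\mathbb R^n_+$ is determined by the vanishing of $d-1$ coordinates that correspond to linearly independent rows of $B$. By Cramer's rule, it has a generator whose entries are zero or, up to sign, $d\times d$ minors of $B$. This generator has entries in $\{0,\dots,\Delta\}$. By Carathéodory's theorem, $x=\sum_{j=1}^n\lambda_jy_j$, where $\lambda_j\ge0$ and each $y_j$ is such a generator or zero.

Since $H_0\bullet xx^T>0$, there are indices $i$ and $j$, possibly equal, with $y_i^TH_0y_j>0$. Put $y_m=y_i+y_j$. By (A)', $y_m^TH_0y_m$ is positive, and being an integer it is at least $1$. The entries of $y_m$ are at most $2\Delta<2^b$. All columns of $Y=(y_1,\dots,y_m)$ lie in $V$, so $Y^TH_kY=O$ for $k=1,\dots,p$ by polarization. Thus $Y\in\mathcal Y$ and $x\in\Gamma$.

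Conversely, every point of $\Gamma$ is nonnegative and satisfies the homogeneous constraints. This proves the formula for $F$.

For $Y\in\mathcal Y$ and $\lambda\ge0$, the function
$$
\eta\mapsto(Y\lambda+\eta y_m)^TH_0(Y\lambda+\eta y_m)\tag{4.2}
$$
is a quadratic polynomial with positive leading coefficient, and it is nonnegative for $\eta\ge0$. It is therefore positive for all small $\eta>0$, which proves the density. Finally, $\rho\gamma\le\zeta(Q)$ says that the form $Q-\gamma H_0$ is nonnegative on $F$. By homogeneity and density, this is the same as being nonnegative on $\Gamma$.

*Proof of (ii).* The right side is closed and convex, and it contains $\widetilde G_p$. Conversely, let $X=\sum_ix_ix_i^T$ with $x_i\in\Gamma$ and $H_0\bullet X=\rho$. Approximate each $x_i$ by positive multiples $x_i^\nu$ of points of $F$, and put $X^\nu=\sum_ix_i^\nu(x_i^\nu)^T$. Then $\rho X^\nu/(H_0\bullet X^\nu)$ lies in $\operatorname{conv}\widetilde G_p$ and converges to $X$. ∎

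### 4.3. Proof of Lemma 3.3.

*Step 1: one equation for $\mathcal Y$.* Let $R=n4^bh$. If the entries of $Y$ lie in $\{0,\dots,2^b-1\}$, then all entries of $Y^TH_kY$ $(k=0,\dots,p)$ have absolute value at most $R$.

Let $S_0$ be the set of triples $(i,j,r)$ with $1\le i\le n$, $1\le j\le m$ and $0\le r<b$. Let $S$ consist of $S_0$ and $\lceil\log_2R\rceil$ further indices. For $z\in\{0,1\}^S$, put
$$
Y(z)_{ij}=\sum_{r=0}^{b-1}2^rz_{(i,j,r)},
$$
and let $\xi(z)\ge0$ be the integer whose binary digits are the remaining coordinates of $z$.

With $Y=Y(z)$, let $\varphi_0(z)=y_m^TH_0y_m-1-\xi(z)$. Let $\varphi_1(z),\dots,\varphi_{pm^2}(z)$ be the entries of $Y^TH_1Y,\dots,Y^TH_pY$. Then $\mathcal Y$ is the set of matrices $Y(z)$ for which all $\varphi_\nu(z)$ vanish.

Each $\varphi_\nu(z)$ is an integer of absolute value less than $\theta=3R$. Hence $\sum_\nu\theta^\nu\varphi_\nu(z)=0$ if and only if all $\varphi_\nu(z)$ vanish, since otherwise the first nonzero one would be divisible by $\theta$. Using $z_s^2=z_s$, we can write this sum as $z^TAz-1$ with an integral matrix $A$ computable in polynomial time. Therefore
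$$
\mathcal Y=\{Y(z):z\in\{0,1\}^S,\ z^TAz=1\}.\tag{4.3}
$$
Let $M=\max_s\sum_{s'}|A_{ss'}|$.

*Step 2: the variables and the matrix $P$.* The vector $w$ begins with
$$
x\in\mathbb R^n,\qquad t\in\mathbb R,\qquad\lambda\in\mathbb R^m,\qquad u,\bar u\in\mathbb R^S .
$$
For $s\in S$, define the linear form $a_s(w)=(Au)_s+Mt$. Let $\mathcal P$ be the following list of pairs $(s,f)$, each consisting of an index and a linear form:

- $(s,\lambda_j)$ and $(s,x_1),\dots,(s,x_n)$, for each $s=(i,j,r)\in S_0$;
- $(s,a_s)$, for each $s\in S$.

For each $(s,f)\in\mathcal P$, the vector $w$ has two more coordinates, $v_{s,f}$ and $\bar v_{s,f}$. The intended values are $u=tz$ and $v_{s,f}=z_sf(w)$. The total number of coordinates is
$$
N=O(n^3b+\log R)=O(n^3\log\Delta+\log h).
$$

Consider the linear forms
$$
\begin{aligned}
&\textstyle\sum_j\lambda_j-t,\\
&u_s+\bar u_s-t&&(s\in S),\\
&v_{s,f}+\bar v_{s,f}-f(w)&&((s,f)\in\mathcal P),\\
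&\textstyle x_i-\sum_{j,r}2^rv_{(i,j,r),\lambda_j}&&(i=1,\dots,n),\\
&\textstyle\sum_{s\in S}(v_{s,a_s}-Mu_s)-t,
\end{aligned}\tag{4.4}
$$
and the products
$$
u_s\bar u_s\quad(s\in S),\qquad v_{s,f}\,\bar u_s,\quad\bar v_{s,f}\,u_s\quad((s,f)\in\mathcal P).\tag{4.5}
$$
Define $P\bullet ww^T$ to be the sum of the squares of the forms (4.4) plus twice the sum of the products (4.5). Then $P$ is integral, and it is the sum of a positive semidefinite matrix and a nonnegative matrix.

*Step 3: the map $\Phi$.* For $s=(i,j,r)\in S_0$ and $1\le k\le n$, let
$$
\psi_{s,k}(w)=\lambda_jv_{s,x_k}+x_kv_{s,\lambda_j}-v_{s,\lambda_j}v_{s,x_k}.
$$
This can also be written as
$$
\psi_{s,k}(w)=\lambda_jx_k-(v_{s,\lambda_j}-\lambda_j)(v_{s,x_k}-x_k).\tag{4.6}
$$
Define the $n\times n$ matrix $T(w)$ by
$$
T(w)_{ik}=\sum_{j,r}2^r\psi_{(i,j,r),k}(w),
$$
and put
$$
\Phi(ww^T)=T(w)+T(w)^T-xx^T .
$$
The entries of the right side are quadratic forms in $w$, so this defines a linear map $\Phi$ on $\mathbb S^N$. Finally, let
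$$
\Theta=\max\{10,N,M,m2^b\},\qquad\kappa=\Theta^{11}.
$$
All these objects are computable in polynomial time.

*Step 4: proof of (i).* Let $w\ge0$, and put $\varepsilon=P\bullet ww^T$, $\delta=\sqrt\varepsilon$ and $\mu=t+\delta$. Each form in (4.4) has absolute value at most $\delta$, and each product in (4.5) is at most $\varepsilon$. Note that $\sum_{j,r}2^r\le\Theta$. From (4.4) we obtain, in turn,
$$
\lambda_j\le\mu,\qquad v_{s,\lambda_j}\le2\mu,\qquad x_k\le3\Theta\mu,\qquad v_{s,x_k}\le4\Theta\mu.\tag{4.7}
$$

*Case 1: $t\le\Theta^3\delta$.* By (4.7), $|\psi_{s,k}(w)|\le18\Theta\mu^2$. Every entry of $\Phi(ww^T)$ therefore has absolute value at most
$$
45\Theta^2\mu^2\le45\Theta^2(\Theta^3+1)^2\varepsilon\le46\Theta^8\varepsilon .
$$
Since $46n\Theta^8\le\kappa$, inequality (3.2) holds with $y=0$.

*Case 2: $t>\Theta^3\delta$.* By homogeneity we may assume that $t=1$. Then $\delta<\Theta^{-3}$ and $\mu\le2$. Put $z_s=1$ if $u_s\ge\bar u_s$, and $z_s=0$ otherwise. The larger of $u_s$ and $\bar u_s$ is at least $(1-\delta)/2\ge1/4$. The bounds on the products (4.5) thus give
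$$
\bar u_s,\ \bar v_{s,f}\le4\varepsilon\quad\text{if }z_s=1,\qquad\qquad u_s,\ v_{s,f}\le4\varepsilon\quad\text{if }z_s=0.\tag{4.8}
$$
Since $4\varepsilon\le\delta$, it follows from (4.4) and (4.8) that
$$
|u_s-z_s|\le2\delta,\qquad|v_{s,f}-z_sf(w)|\le2\delta.\tag{4.9}
$$

We first show that $Y(z)\in\mathcal Y$. By (4.9), $|a_s(w)-(Az)_s-M|\le2M\delta$, and hence
$$
|v_{s,a_s}-Mu_s-z_s(Az)_s|\le(2+4M)\delta .
$$
Summing over $s$ and using the last form in (4.4), we get
$$
|z^TAz-1|\le\delta+|S|(2+4M)\delta\le5\Theta^2\delta<1 .
$$
The left side is an integer, so $z^TAz=1$. By (4.3), the vector $y=Y(z)\lambda$ lies in $\Gamma$. Moreover, (4.9) and the fourth line of (4.4) give
$$
|x_i-y_i|\le3\Theta\delta\qquad(i=1,\dots,n),\tag{4.10}
$$
where $y_i$ here denotes the $i$th coordinate of $y$.

Next, let $s=(i,j,r)\in S_0$. If $z_s=1$, then (4.6) and (4.9) give
$$
|\psi_{s,k}(w)-\lambda_jx_k|\le4\delta^2=4\varepsilon .
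$$
If $z_s=0$, then (4.7) and (4.8) give
$$
|\psi_{s,k}(w)|\le4\varepsilon(\lambda_j+x_k+v_{s,\lambda_j})\le27\Theta\varepsilon .
$$
In both cases $|\psi_{s,k}(w)-z_s\lambda_jx_k|\le27\Theta\varepsilon$. Every entry of $T(w)-yx^T$ therefore has absolute value at most $27\Theta^2\varepsilon$. Finally,
$$
yx^T+xy^T-xx^T=yy^T-(x-y)(x-y)^T .
$$
Together with (4.10), this bounds every entry of $\Phi(ww^T)-yy^T$ in absolute value by $63\Theta^2\varepsilon$. Since $63n\Theta^2\le\kappa$, inequality (3.2) follows.

*Step 5: proof of (ii) and (iii).* Let $z\in\{0,1\}^S$ satisfy $z^TAz=1$, and let $\lambda\ge0$. Define $w(z,\lambda)$ by
$$
\begin{gathered}
x=Y(z)\lambda,\qquad t=\textstyle\sum_j\lambda_j,\qquad u_s=tz_s,\qquad\bar u_s=t(1-z_s),\\
v_{s,f}=z_sf(w),\qquad\bar v_{s,f}=(1-z_s)f(w).
\end{gathered}
$$
This vector is nonnegative, because $a_s(w)=t((Az)_s+M)\ge0$. All the expressions (4.4) and (4.5) vanish at it. Hence $w(z,\lambda)\in Z$.

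Conversely, let $w\in Z$. If $t=0$, then (4.4) forces $w=0$. If $t>0$, then Case 2 applies with $\varepsilon=0$ and shows that $w=w(z,\lambda)$ for some $z$ with $z^TAz=1$.

Thus $Z$ consists exactly of the vectors $w(z,\lambda)$, and by (4.3) it is mapped onto $\Gamma$. At such a vector, $\psi_{s,k}(w)=z_s\lambda_jx_k$. Hence $T(w)=xx^T$ and $\Phi(ww^T)=xx^T$, which proves (ii).

For fixed $z$, the vector $w(z,\lambda)$ depends linearly on $\lambda$. Increasing $\lambda_m$ by a small $\eta>0$ makes $H_0\bullet xx^T$ positive, by the argument following (4.2). This proves (iii). ∎

### 4.4. Proof of Lemma 3.5.

We use the criterion of Cottle, Habetler and Lemke [10]: a symmetric matrix fails to be copositive if and only if it has a principal submatrix with negative determinant and entrywise nonnegative adjugate. In particular, copositivity is determined by the signs of the minors.

By Lemma 3.2(i), $\gamma_*=\zeta(Q)/\rho$ is the largest $\gamma$ for which all the matrices $Y^T(Q-\gamma H_0)Y$ with $Y\in\mathcal Y$ are copositive. The entries of $Y^TQY$ and $Y^TH_0Y$ have absolute value at most $n4^bh'$. The minors of $Y^T(Q-\gamma H_0)Y$ are therefore integer polynomials in $\gamma$ whose coefficients have absolute value at most $m!\,(2n4^bh')^m$.

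One of these finitely many polynomials is not identically zero and vanishes at $\gamma_*$. Otherwise all their signs would be constant near $\gamma_*$, contradicting its maximality. Cauchy's bound for the roots of a polynomial now gives $|\gamma_*|\le\tau$. ∎

### 4.5. Proof of Theorem 3.7.

*Proof of (i).* Let $\pi:\mathbb R^{n'}\to\mathbb R^n$ be the coordinate projection. Let $x\in F$, and choose a feasible point $w$ of the extension with $\pi(w)=x$. By Lemma 3.1, $w$ lies in a subspace $V$ that is admissible for the extension, has height at most $h_1^{n'/2}$, and consists of vectors vanishing outside the support of $w$.

Every $w'\in V$ close to $w$ is a positive multiple of a feasible point of the extension. Hence $H_1,\dots,H_p$ vanish at $\pi(w')$. A quadratic form that vanishes on a nonempty open subset of $V$ vanishes on $V$. So $\pi(V)$ is admissible for (2.1), and it contains $x$.

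It remains to show that $\operatorname{ht}(\pi(V))\le\operatorname{ht}(V)$. Let $V'=V\cap\ker\pi$, and form the matrices $B$ and $C$ for the pair $V'\subset V$ as in Section 4.1. The columns of $\pi B=\pi C$ are linearly independent integral vectors that span $\pi(V)$. Since $\pi$ does not increase lengths,
$$
\operatorname{ht}(\pi(V))^2\le\det\bigl((\pi C)^T\pi C\bigr)\le\det(C^TC)=\frac{\operatorname{ht}(V)^2}{\operatorname{ht}(V')^2}\le\operatorname{ht}(V)^2 .
$$
Thus $\Delta_*\le h_1^{n'/2}$.

*Proof of (ii).* Take $P$ from Lemma 3.3, and consider the constraints
$$
w\in\mathbb R^N_+,\qquad H_0\bullet xx^T=\rho,\qquad P\bullet ww^T=0 .
$$
They define an extension by Lemmas 3.2(i) and 3.3(ii). Conditions (A)', (B̃) and (C̃) hold because $H_0$ and $P$ are copositive.

To verify (D), let $0\ne w\in Z$ satisfy $H_0\bullet xx^T=0$. By Lemma 3.3(iii), there are points $w^\nu\in Z$ converging to $w$ with
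$$
\mu^\nu=H_0\bullet x^\nu(x^\nu)^T/\rho>0 .
$$
Then $\mu^\nu\to0$, and $w^\nu/\sqrt{\mu^\nu}$ is feasible for the extension. This is the sequence required by (D). ∎

## 5. Examples.

### 5.1. A QOP for which no finite multiplier is exact.

Consider the problem
$$
\text{minimize }\ 2x_0(x_1-x_2)\quad\text{subject to }\ x\in\mathbb R^3_+,\quad x_0^2=1,\quad(x_1-x_2)^2=0 .
$$
It satisfies all the hypotheses of Theorem 2.1, and its optimal value is $0$. If the last constraint is moved to the objective with a multiplier $\alpha>0$, the optimal value becomes $-1/\alpha$. So the Lagrangian relaxation is never exact, and the dual of the relaxation (2.2) has no optimal solution.

The cause is that the objective changes to first order in $x_1-x_2$, while the penalty grows only to second order. The map $\Phi$ removes all such first-order terms. This is why the finite multiplier in (3.5) is exact.

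### 5.2. Constraints that change sign.

Let $x\in\mathbb R^2_+$ satisfy $x_1^2+x_2^2=2$ and $x_1^2-x_2^2=0$. Then $F=\{(1,1)\}$, but $\widehat G_1$ contains the identity matrix. Thus the relaxation (2.2) is not exact. Nevertheless $\Delta_*=\sqrt2$, and Theorems 3.4 and 3.6 apply.

More generally, let $x=(x_0,\xi,\eta)\in\mathbb R^n_+$ with $x_0^2=1$, and allow any number of constraints of the following kinds:

- binary constraints $2\xi_i(x_0-\xi_i)=0$, one for each coordinate of $\xi$;
- disjunctions $2(c^Tx)(d^Tx)=0$, where $c$ and $d$ are integral vectors of norm at most $h$;
- arbitrary homogeneous quadratic equalities containing no product of two coordinates of $\eta$.

No sign condition is imposed, and $\eta$ may be unbounded.

Given a feasible point $\bar x$, impose the linear equations $\xi_i=\bar\xi_ix_0$. On the resulting subspace, each form of the third kind equals $x_0$ times an integral linear form of norm at most $3nh$. Set these linear forms to zero. From each disjunction, also set to zero a factor that vanishes at $\bar x$. We obtain an admissible subspace containing $\bar x$.

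By (4.1) with $H=cc^T$, an equation $c^Tx=0$ that lowers the dimension multiplies the height by at most $\|c\|$. Hence $\Delta_*\le(3nh)^n$. Every feasible problem of this type thus has a single-constraint reformulation of order $O(n^4\log(nh))$.

### 5.3. Chains of constraints.

Let $a\ge1$ be an integer, and consider
$$
x_0^2=1,\qquad(x_\ell-ax_{\ell-1})^2=0\quad(\ell=1,\dots,n-1).
$$
Condition (B̃) holds with $h=a^2+1$. The only admissible subspace through the feasible point is the line spanned by $(1,a,\dots,a^{n-1})$. Therefore $\Delta_*\ge(h-1)^{(n-1)/2}$, and the bound of Lemma 3.1 is nearly attained.

In contrast, consider
$$
x_0^2=1,\qquad(x_1-2x_0)^2=0,\qquad2(x_0x_\ell-x_{\ell-1}^2)=0\quad(\ell=2,\dots,n-1).
$$
There is again one feasible point. It is integral and positive, with $x_0=1$ and $x_{n-1}=2^{2^{n-2}}$. Hence $2^{2^{n-2}}\le\Delta_*<\infty$. By Theorem 3.7, extensions satisfying (B̃) exist, but all of them have $n'\log_2h_1\ge2^{n-1}$.

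### 5.4. A sphere with inhomogeneous inequalities.

In [1, Sections 5.3 and 6], the authors were unable to fit the set
$$
\{u\ge0:\|u\|^2=\sigma,\ Au\le c\}
$$
into their model over the orthant. Suppose that the data are integral and that this set contains an arc. Homogenize it with a variable $u_0$ satisfying $u_0^2=1$, and add slack variables.

An admissible subspace contains at most one feasible point, because a sphere contains no line. There are only countably many rational subspaces, so $\Delta_*=\infty$. By Theorem 3.7, no choice of additional nonnegative variables and integral constraints produces a hierarchy of copositivity for this set.

## 6. Concluding Remarks.

For feasible QOPs over the orthant with integral constraint matrices and a copositive $H_0$, we have shown that the $p$ levels of a hierarchy of copositivity can be exchanged for $O(n^4\log h)$ variables. What remains is the case $p=0$ of the model in [1], a CPP with one equality and a strictly feasible point. The construction uses the hierarchy only through the height bound (H). Conversely, every integral hierarchical formulation of the problem yields such a bound.

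The coefficients of our reformulations have polynomial bit size but are very large, and we make no claim about their numerical usefulness. Two questions remain open. The first is whether the order can be reduced substantially. The second is whether the dependence on $\log h$ can be removed under (B̃), so that hierarchies with arbitrary real data also collapse in polynomial order.
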